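# What Minimax-SARSA Learns from Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax-Q learns the same values whatever the agents remember about past play. We ask whether this is also true of its on-policy version, minimax-SARSA, in general-sum self-play. We prove that a finite memory leaves the regular limits of the learners unaffected in all games if and only if it is a function of a sliding window of observations. We then determine what other memories can do. In a communicating Markov game with patient agents, under the usual interior condition, a single memory makes every feasible payoff above the security levels an approximate limit, with positive probability, from every initial table. No other payoff vector can arise in this way. Earlier work on Q-learning reaches the pure minimax levels of repeated games from nearby initial tables. Our result reaches the correlated minimax levels, so with three agents it includes payoffs that no Nash equilibrium yields.

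## 1 Introduction

A minimax-Q learner [Littman1994] plays a maximin strategy of its action values and backs up the corresponding worst-case value. Banerjee, Sen and Peng (2004) kept this choice of actions but backed up the value of the joint action actually played. They gave a convergence proof for the resulting algorithm, minimax-SARSA, against an opponent that minimizes the learner's payoff in the limit, and observed that this hypothesis does not suit general-sum games. They also ran two such learners in a general-sum "tightly coupled" domain and measured their distance from the minimax values.

In general-sum self-play, a minimax-SARSA agent assumes the worst about the current move, but evaluates the future by what the others really do. If their behavior depends on past play, so can its values. This raises a question that has no counterpart for minimax-Q: *which payoff-irrelevant memories change what the agents learn, and by how much?* The usual way to give a learner memory is to append its last $k$ observations to the state. We show that these windows, and functions of them, are exactly the memories that never affect a regular limit. Other memories yield a full folk theorem.

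The closest earlier results are folk theorems for learners that best-respond. Cartea *et al.* (2026) treat smooth fictitious play with bounded recall in repeated potential games. Ashkenazi-Golan *et al.* (2024) treat independent Q-learning and gradient dynamics in general repeated games, using the bounded-recall equilibria of [Barlo *et al.*2016]. They obtain the payoffs above the *pure* minimax levels, for learners initialized near the target. For minimax-SARSA we obtain a larger payoff set, in Markov games, from arbitrary initial tables, together with a converse. Our memory, however, is built for the game and the discount factor, and we prove only that the probability of success is positive.

Several ideas in the proofs are borrowed. The induction that disposes of windows comes from equilibrium theory [Bhaskar1998, Bhaskar *et al.*2013]. Storing a promised payoff in memory is due to [Abreu *et al.*1990], and discretizing it to [Kalai and Stanford1988]. Enforcing promises one direction at a time is the method of [Fudenberg *et al.*1994], which [Hörner *et al.*2011] carried over to Markov games; see also [Dutta1995]. Reaching an attractor and then staying near it is a standard argument in stochastic approximation [Benaïm1999]. What we add is a way to enforce promises under maximin choice so that the learning update contracts, even where an agent randomizes.

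Section 2 gives the definitions, and section 3 relates the limits of minimax-SARSA to its fixed points. Section 4 works out a small tightly coupled domain. Section 5 characterizes the memories that have no effect, and section 6 proves the folk theorem. Section 7 lists what remains open.

## 2 Multiagent Q-learning with memory

We write $\|\cdot\|$ for the max-norm and $|\cdot|$ for the Euclidean norm.

**Definition 1** *A Markov game for $n\ge2$ agents has a finite state set $Z$, finite action sets $A_i$ with at least two actions each, transition probabilities $p(z'|z,a)$ and rewards $r(z,a)\in\mathbb R^n$, where $a\in A=\prod_iA_i$. It is communicating if every state can be reached from every other with positive probability under some sequence of joint actions.*

All games below are communicating. A repeated game is the case of one state. For $\phi:Z\to\mathbb R$ we put $p\phi(z,a)=\sum_{z'}p(z'|z,a)\phi(z')$.

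**Definition 2** *An array is a map $M:A\to\mathbb R^n$. Its value for agent $i$ is*
$$\mathrm{val}_i(M)=\max_{\pi_i\in PD(A_i)}\ \min_{a_{-i}}M_i(\pi_i,a_{-i}),$$
*where $PD(A_i)$ is the set of distributions on $A_i$. A maximin profile $\pi$ consists of one maximizer for each agent. Let $B(M)$ be the set of expected payoffs $M(\pi)$ of maximin profiles. The array is regular if $B(M)$ is a single point, which we denote by $b(M)$.*

Arrays with a unique maximin profile are regular, and they include an open dense set of arrays. Every two-agent zero-sum array is regular too.

A table $Q$ assigns an array $Q(z)$ to each state. For a discount factor $\gamma\in(0,1)$, minimax-Q, with each agent treating the others as one opponent [Littman2001], converges to the unique solution of
$$Q_i^*(z,a)=r_i(z,a)+\gamma\sum_{z'}p(z'|z,a)\,\mathrm{val}_i(Q^*(z')) \tag{1}$$
[Szepesvári and Littman1999]. The right side of (1) is a monotone contraction. The *security level* of agent $i$ is
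$$m_i=\max_z\ \lim_{\gamma\to1}(1-\gamma)\,\mathrm{val}_i(Q^*(z)),$$
where the limits exist by [Bewley and Kohlberg1976].

The *feasible set* $F$ consists of the vectors $\sum_{z,a}\mu(z,a)r(z,a)$, where $\mu$ is a distribution satisfying $\sum_a\mu(z',a)=\sum_{z,a}\mu(z,a)p(z'|z,a)$ for all $z'$. We put
$$F^*=\{v\in F:\ v_i\ge m_i\text{ for all }i\}.$$

**Definition 3** *A memory is a finite deterministic automaton with state set $H$ and alphabet $Y$. It is attached to a game by labelling every transition $(z,a,z')$ with a letter, which the automaton reads when that transition occurs. An extension of the game is a closed communicating set $S\subseteq Z\times H$ for the combined dynamics.*

We write $h\cdot w$ for the automaton state reached from $h$ on the word $w$. An extension is itself a Markov game, and we keep the symbols $p,r$ for it. Every nonempty closed subset of $Z\times H$ contains an extension, and every $z$ occurs in every extension.

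The memory affects neither the rewards nor the motion of $z$. Hence $Q^*$, viewed as a table on $S$, still solves (1), and memory has no effect on the values learned by minimax-Q.

## 3 On-policy learning in general-sum games

### 3.1 Minimax-SARSA learning

The agents play an extension $S$. After $(s_t,a_t)$ leads to $s_{t+1}$, they choose the components of $a_{t+1}$ independently. Agent $i$ acts uniformly at random with probability $\epsilon_t$. Otherwise it samples a maximin strategy of $Q_i^t(s_{t+1})$, with ties broken by any rule. The first action is chosen in the same way. The update is
$$Q^{t+1}(s_t,a_t)=(1-\alpha_t)Q^t(s_t,a_t)+\alpha_t\Gamma_t,\qquad \Gamma_t=r(s_t,a_t)+\gamma Q^t(s_{t+1},a_{t+1}). \tag{2}$$

Throughout we assume the following.

1. On the $k$th visit to a pair, $\alpha_t=\alpha(k)\in(0,1]$, where $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.
2. $\epsilon_t$ decreases to $0$, and $\sum_t\epsilon_t^d=\infty$ for every $d$. An example is $\epsilon_t=1/\log(t+3)$.

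From any history at time $t$, a given pair is reached within $d=|S|+1$ steps with probability at least a constant times $\epsilon_{t+d}^{nd}$. By the conditional Borel–Cantelli lemma, every pair is visited infinitely often, whatever strategies are used when not exploring. Also $\|Q^t\|\le\max\{\|Q^0\|,\|r\|/(1-\gamma)\}$.

Let $P_t$ be the history up to $(s_t,a_t)$, and let $\pi^t(s)$ be the maximin profile selected for $Q^t(s)$. Then
$$E\{\Gamma_t|P_t\}=r(s_t,a_t)+\gamma\sum_{s'}p(s'|s_t,a_t)\,Q^t(s',\pi^t(s'))+O(\epsilon_t). \tag{3}$$
We use the following special case of a lemma in [Singh *et al.*2000].

**Lemma 1** *Let $x$ range over a finite set, and let*
$$\Delta^{t+1}(x)=(1-\alpha_t(x))\Delta^t(x)+\alpha_t(x)G^t(x),$$
*where $\alpha_t,\Delta^t,G^{t-1}$ are $P_t$ measurable and $G^t$ is uniformly bounded. Suppose that, with probability 1, $0\le\alpha_t(x)\le1$, $\sum_t\alpha_t(x)=\infty$, $\sum_t\alpha_t(x)^2<\infty$, and $\|E\{G^t|P_t\}\|\le\theta\|\Delta^t\|+c_t$ with $\theta<1$ and $c_t\to0$. Then $\Delta^t\to0$ with probability 1.*

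We also use an elementary *averaging property* of this recursion. The iterate is a weighted average of its initial value and the past targets, and the weight of any fixed finite set of these terms tends to zero.

**Lemma 2** *With probability 1, if $Q^t$ converges to a table $Q$, then for all $(s,a)$,*
$$Q(s,a)\in r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,\mathrm{conv}\,B(Q(s')). \tag{4}$$

**Proof:** Let $W^t$ start at $0$ and follow (2) with target $\xi_t=\Gamma_t-E\{\Gamma_t|P_t\}$. By Lemma 1, $W^t\to0$. The difference $Q^t-W^t$ follows (2) with target (3). The correspondence $B$ is locally bounded and has a closed graph. So if $Q^t\to Q$, the targets (3) at visits to $(s,a)$ approach the compact convex set in (4). The averaging property gives the claim. [Q.E.D.]

In particular, a limit whose arrays are all regular, which we call a *regular limit*, satisfies
$$Q(s,a)=(TQ)(s,a):=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,b(Q(s')). \tag{5}$$

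**Definition 4** *A solution $Q^\circ$ of (5) is stable if each $Q^\circ(s)$ has a unique maximin profile $\pi^\circ(s)$, and there are $\rho>0$ and $0\le\kappa<1/\gamma$ such that*
$$\|u-b(Q^\circ(s))\|\le\kappa\|M-Q^\circ(s)\|$$
*whenever $\|M-Q^\circ(s)\|\le\rho$ and $u\in B(M)$.*

The next lemma exploits the on-policy nature of (2): the table evaluates whatever is played, even if it is played by accident.

**Lemma 3** *Let $Q^\circ$ be stable. From every initial table and state, $Q^t\to Q^\circ$ with positive probability. Almost surely on this event, $\pi^t\to\pi^\circ$ and*
$$\frac1N\sum_{t<N}\big[r(s_t,a_t)-(1-\gamma)Q^\circ(s_t,a_t)\big]\to0. \tag{6}$$

**Proof:** Put $\theta=\gamma\kappa$ and $\eta=(1-\theta)\rho/4$. Consider first the process that uses $\pi^\circ$ in place of $\pi^t$, with the same exploration. By (3) and Lemma 1, its table converges to $Q^\circ$, and all its visit counts tend to infinity. So it has a finite history of positive probability, ending at some time $\tau$, such that:

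- $\|Q^\tau-Q^\circ\|\le\eta$;
- the last term of (3) has norm at most $\eta$ for all $t\ge\tau$;
- for every pair, the sum of its remaining squared learning rates is as small as we wish.

Since $\epsilon_t>0$, this history also has positive probability under minimax-SARSA. It produces the same table, because (2) depends only on the history. We condition on it.

Write $\alpha_t(x)=0$ when the coordinate $x=(i,s,a)$ is not updated. The sums $L^t(x)=\sum_{\tau\le j<t}\alpha_j(x)\xi_j(x)$ are martingales, and $\xi_j$ is bounded. By Kolmogorov's inequality and the third property, we can arrange that $\sup_t\|L^t\|\le\eta$ with probability at least $1/2$. We work on this event.

Define $W^t$ as in Lemma 2, but with $W^\tau=0$. Coordinatewise,
$$L^{t+1}-W^{t+1}=(1-\alpha_t)(L^t-W^t)+\alpha_tL^t,$$
so $\|L^t-W^t\|\le\eta$ and $\|W^t\|\le2\eta$.

Let $D^t=Q^t-Q^\circ-W^t$. It follows (2) with target $E\{\Gamma_t|P_t\}-Q^\circ(s_t,a_t)$. If $\|D^t\|\le\rho-2\eta$, then $\|Q^t-Q^\circ\|\le\rho$, and this target has norm at most $\theta\rho+\eta\le\rho-2\eta$. The bound on $D^t$ holds at $t=\tau$, so it holds forever.

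Now let $\ell=\limsup_t\|Q^t-Q^\circ\|$. Since $W^t\to0$, stability, (3) and the averaging property give $\ell\le\theta\ell$. Hence $\ell=0$.

Whenever $Q^t\to Q^\circ$, uniqueness of $\pi^\circ$ gives $\pi^t\to\pi^\circ$. The bounded variables $r(s_t,a_t)+\gamma Q^\circ(s_{t+1},a_{t+1})-Q^\circ(s_t,a_t)$ then have conditional means tending to zero. The strong law for martingales gives (6). [Q.E.D.]

### 3.2 Firm arrays

In general $b$ is not a nonexpansion, since a small change in one agent's matrix can move its strategy and so change the others' payoffs greatly. We need arrays near which this does not happen.

**Definition 5** *An array $X$ is firm if for every $\kappa>1$ there is a ball around $X$ on which maximin profiles are unique and $b$ is $\kappa$-Lipschitz in the max-norm.*

A solution of (5) whose arrays are firm is stable. Adding a fixed vector to all entries of $X$ preserves firmness with the same radii, and adds that vector to $b$.

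View $X_i$ as a zero-sum matrix game with rows $A_i$ and columns $A_{-i}$. An entry is a *strict saddle* if it is strictly smallest in its row and strictly largest in its column. Call a matrix *generic* if both sides have unique optimal strategies. By [Bohnenblust *et al.*1950], generic matrices form an open dense set, and in a generic matrix every unused row or column does strictly worse than the value against the opposing optimal strategy.

**Lemma 4** *An array $X$ is firm in either of the following situations.*

*(a) There is $a^*\in A$ such that, for each $i$, row $a_i^*$ of $X_i$ is strictly dominant or contains a strict saddle. Then $b(X)=X(a^*)$.*

*(b) For some $i$, the matrix $X_i$ is generic, $c\in A_{-i}$ is in the support of its optimal column strategy, and $X_j(a)=-\mathbf 1\{a_j\ne c_j\}$ for all $j\ne i$. Then $b_i(X)=\mathrm{val}_i(X)$ and $b_j(X)=0$ for $j\neq i$.*

**Proof:** In (a), each condition is open and makes $a_i^*$ the only maximin strategy. Thus $b(M)=M(a^*)$ near $X$.

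In (b), let $M$ lie within a small distance $\rho$ of $X$. For $j\ne i$, action $c_j$ is strictly dominant. The matrix $M_i$ is generic, and its optimal strategies vary continuously. By the strict inequalities quoted above, their supports $I$ and $J$ are those of $X_i$.

The row strategy $\pi_i(M)$ solves the linear system stating that it is supported on $I$, sums to one, and equalizes the columns in $J$. It is the only solution, since a small step toward another would give a second optimal strategy. By Cramer's rule, $\pi_i(M)$ is Lipschitz near $X$, say with constant $\Lambda$ into $\ell_1$.

Since $c\in J$, we have $b_i(M)=\mathrm{val}_i(M)$, which is 1-Lipschitz. For $j\ne i$ we have $b_j(M)=M_j(\pi_i(M),c)$, and all entries $M_j(\cdot,c)$ lie in $[-\rho,\rho]$. So $b_j$ is $(1+\Lambda\rho)$-Lipschitz, and we may take $\rho$ as small as required. [Q.E.D.]

## 4 A tightly coupled domain

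Consider the repeated prisoner's dilemma in which the row agent receives $3,0,5,1$ for CC, CD, DC, DD, and the column agent is symmetric. Let the agents remember one bit: *the last action on which they agreed*. Thus CC leads to state $z_C$, DD leads to $z_D$, and disagreement leaves the state unchanged. As in the navigation domain of [Banerjee *et al.*2004], the state can move only when the two actions coincide. We call this the *agreement game*.

If both agents always defect, their action values are the rewards plus a constant. Then D is strictly dominant, so this table is a stable solution of (5). It equals $Q^*$.

Suppose instead that they play C at $z_C$ and D at $z_D$. Put $\omega=2\gamma/(1-\gamma)$. Up to a common constant, the row agent's action values are
$$z_C:\ \begin{pmatrix}3+\omega&\omega\\5+\omega&1\end{pmatrix},\qquad z_D:\ \begin{pmatrix}3+\omega&0\\5&1\end{pmatrix}. \tag{7}$$
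For $\gamma>1/3$, the entry $\omega$ at $z_C$ and the entry $1$ at $z_D$ are strict saddles, so this table is also stable. By Lemma 3, each of the two tables is learned with positive probability from every initial table.

The cooperation in (7) is not a Nash equilibrium. An agent that defects alone gains $2$ and is never punished. It cooperates because it fears that both will defect at once.

## 5 Memories that have no effect

An automaton is *definite* if there is $k$ such that $h\cdot w$ is independent of $h$ for every word $w$ of length $k$ [Perles *et al.*1963]. Equivalently, its state is a function of the last $k$ letters.

**Theorem 1** *Let $H$ be a strongly connected automaton.*

*(a) Suppose $H$ is definite. For every game, labelling and discount factor, almost surely any regular limit of minimax-SARSA is independent of the memory state and solves (5) for the game without memory.*

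*(b) Suppose $H$ is not definite. There are a game with two agents and two actions each, a labelling, a discount factor and an extension with the following property. From every initial table, with positive probability, minimax-SARSA converges to a stable table whose policy depends on the memory state.*

**Proof:** (a) By Lemma 2, it suffices to consider a solution $Q$ of (5). Call two states of $S$ with the same $z$ *$j$-merged* if every possible sequence of $j$ transitions from $z$ takes them to the same state. We show by induction that $j$-merged states have equal arrays.

For $j=0$ the two states coincide. For $j>0$, their successors under any possible $(a,z')$ are $(j-1)$-merged. These successors therefore have equal arrays and equal values of $b$, and (5) completes the induction.

Since $H$ is definite, any two states with the same $z$ are $k$-merged. Hence $Q$ depends only on $(z,a)$, and (5) reduces to the equation without memory.

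(b) There are arbitrarily long words that keep some pair of automaton states distinct. Along a long enough word, an ordered pair of states repeats. So some nonempty word $w$ fixes two distinct states $h_1,h_2$.

Replace $w$ by a power so that it has length at least two and $h\cdot ww=h\cdot w$ for all $h$. The set $H_w=\{h\cdot w:h\in H\}$ contains $h_1$ and $h_2$, and $w$ fixes each of its elements. Choose a finite set $\mathcal X$ of words that can take any automaton state to any other. Choose $\gamma$ with $\gamma^{\mathrm{length}(w)}=1/2$.

Take the agreement game, with $z_C,z_D$ now regarded as states of the game itself. After each move, insert a corridor of new states leading to the appropriate one of $z_C,z_D$. With probability $1-\zeta$, the labels along the corridor spell $w$. With probability $\zeta$, they spell $xw$ for a uniformly chosen $x\in\mathcal X$. Within a corridor, actions do not affect transitions, and an agent receives $0$ for C and $-1$ for D.

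For $0<\zeta<1$, the states reachable from $\{z_C,z_D\}\times H_w$ form an extension $S$ that does not depend on $\zeta$. On $S$, let both agents play C in corridors and at $(z_C,h_1)$, and D elsewhere. The action values of this policy are continuous in $\zeta$, including at $\zeta=0$.

At $\zeta=0$, each $h\in H_w$ carries a separate copy of the agreement game with discount factor $1/2$. The arrays are (7) for $h=h_1$, and are those of permanent defection for the other $h$. In corridors, C is strictly dominant. Thus the strict inequalities of Lemma 4(a) hold for the prescribed actions throughout $S$, and they persist for small $\zeta>0$.

For such $\zeta$ the table is stable, and Lemma 3 applies. The policy cooperates at $(z_C,h_1)$ and defects at $(z_C,h_2)$. [Q.E.D.]

In a repeated game, part (a) says that at any regular limit, agents with a window of any length play maximin strategies of the one-shot game. So the single bit of section 4 achieves something that no window achieves.

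## 6 A folk theorem for minimax-SARSA

For a table $Q$ and a vector $v$, we write $\|(1-\gamma)Q-v\|$ for $\max_{s,a}\|(1-\gamma)Q(s,a)-v\|$.

**Theorem 2** *Fix a communicating Markov game.*

*(a) Suppose $F^*$ has nonempty interior, and let $\delta>0$. For every $\gamma$ close enough to $1$ there is one extension with the following property. For every $v\in F^*$ and every initial table and state, with positive probability $Q^t$ converges to a stable table $Q$ and*
$$\|(1-\gamma)Q-v\|\le\delta,\qquad \limsup_{N\to\infty}\Big\|\frac1N\sum_{t<N}r(s_t,a_t)-v\Big\|\le\delta .$$

*(b) Suppose $v\notin F^*$. There is $\delta>0$ such that, for every $\gamma$ close enough to $1$ and every extension, the probability that $Q^t$ converges to a table with $\|(1-\gamma)Q-v\|\le\delta$ is zero.*

The memory in (a) will hold a vector $h$, the amount promised to the agents in excess of $v/(1-\gamma)$. To keep $h$ bounded, we must be able to push it back from any direction, whichever joint action occurs. The next lemma provides this.

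### 6.1 Enforcing a promise in one direction

**Lemma 5** *Suppose $0$ is interior to $F$ and $m_i<0$ for all $i$. For every unit vector $\lambda$ there are $\phi:Z\to\mathbb R$ and firm arrays $X_z$ with $b(X_z)=0$ such that*
$$\lambda\cdot\big(X_z(a)-r(z,a)\big)+\phi(z)-p\phi(z,a)<0\qquad\text{for all }z,a. \tag{8}$$

**Proof:** Consider the communicating decision process in which one controller chooses $a$ and receives $\lambda\cdot r$. Its optimal average reward is $\max_{v\in F}\lambda\cdot v>0$ from every state. Its optimality equation has a solution $\phi$ [Puterman1994, chapters 8 and 9], so
$$\max_a\big[\lambda\cdot r(z,a)+p\phi(z,a)\big]-\phi(z)>0\qquad\text{for all }z.$$

Fix $z$ and a maximizer $a^*$. In the first two cases below we use this $\phi$. We find an array $X$ satisfying Lemma 4(a) with $X(a^*)=0$ and $\lambda\cdot X(a)<0$ for all $a\ne a^*$. A large positive multiple of $X$ then satisfies (8). We say that agent $j$ deviates if $a_j\ne a_j^*$.

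**Case 1:** *$\lambda$ has a positive coordinate.* Choose $u$ with all coordinates positive and $\lambda\cdot u>0$. Let $X(a)$ be $-u$ times the number of deviating agents. Each $a_i^*$ is strictly dominant.

**Case 2:** *$\lambda$ has at least two negative coordinates.* For each $j$, choose $u^j$ with coordinate $j$ negative, all other coordinates positive, and $\lambda\cdot u^j<0$. This is possible because $\lambda_i<0$ for some $i\ne j$. Also choose $u^0$ with all coordinates positive and $\lambda\cdot u^0<0$.

Put $X(a^*)=0$. Put $X(a)=u^j$ if $j$ alone deviates, and $X(a)=u^0$ if several agents deviate. In $X_i$, the other entries in the row of $a^*$ are positive, and the other entries in its column are negative. So $a^*$ is a strict saddle for every agent.

**Case 3:** *$\lambda=-e_i$ for a coordinate vector $e_i$.* This is the only remaining possibility, and here we use a different $\phi$. Since $m_i<0$, there is a discount factor $\beta<1$ at which $\psi(z)=\mathrm{val}_i(Q^*(z))$ is negative for all $z$.

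By (1), the matrix $r_i(z,\cdot)+\beta\,p\psi(z,\cdot)-\psi(z)$ has value zero. Since $p\psi<0$, the matrix
$$K_z=r_i(z,\cdot)+p\psi(z,\cdot)-\psi(z)$$
has negative value. Perturb $K_z$ slightly to a generic matrix and subtract the value of the result. This gives a generic matrix of value zero that exceeds $K_z$ in every entry.

Use this matrix as the $i$th component of $X_z$, and define the other components as in Lemma 4(b). Then $X_z$ is firm, $b(X_z)=0$, and (8) holds with $\phi=-\psi$. [Q.E.D.]

### 6.2 Building the memory

**Lemma 6** *Let $v$ be interior to $F^*$. There is a constant $c_v$ such that, for every $\gamma$ close enough to $1$, some extension has a stable table $Q^\circ$ with $\|(1-\gamma)Q^\circ-v\|\le c_v(1-\gamma)$.*

**Proof:** Subtracting $v$ from all rewards subtracts $v/(1-\gamma)$ from the solutions of (5) and preserves stability. So we may assume $v=0$, and Lemma 5 applies.

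*A potential.* Inequality (8) is open in $\lambda$. By compactness, there are finitely many proper open subsets $U_k$ covering the unit sphere, data $\phi_k,X_{k,z}$ from Lemma 5, and $g\in(0,1]$ such that
$$\lambda\cdot\big(X_{k,z}(a)-r(z,a)\big)+\phi_k(z)-p\phi_k(z,a)\le-g \tag{9}$$
for all $\lambda\in U_k$ and all $z,a$.

Let $\chi_k(\lambda)$ be a multiple of the distance from $\lambda$ to the complement of $U_k$ in the sphere. Take the multiple so large that $\max_k\chi_k(\lambda)>2\max_k\|\phi_k\|$ for all $\lambda$. For $h\in\mathbb R^n$ put $\lambda_h=h/|h|$, with any unit vector as $\lambda_0$, and define
$$f(z,h)=|h|-\max_k\big[\phi_k(z)+\chi_k(\lambda_h)\big].$$
Let $k(z,h)$ be a maximizing index. For this index $\chi_k(\lambda_h)>0$, so (9) holds at $\lambda_h$.

*The update of the memory.* Take a cubic lattice containing $0$ such that every point of $\mathbb R^n$ is within Euclidean distance $\eta\le g/4$ of it. We fix $\eta$ later. Suppose the transition $(z,a,z')$ occurs with memory $h$, and write $k=k(z,h)$. The new memory $h'$ is a lattice point within $\eta$ of
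$$\hat h=\frac{h+X_{k,z}(a)-r(z,a)}{\gamma}+\big(\phi_k(z')-p\phi_k(z,a)\big)\lambda_h .$$
The last term has mean zero over $z'$, so
$$r(z,a)+\gamma\sum_{z'}p(z'|z,a)\,\hat h=h+X_{k,z}(a). \tag{10}$$

*Finiteness.* We claim that, for a suitable $R$ and all $\gamma$ near $1$, the inequality $f(z,h)\le R$ implies $f(z',h')\le R$. Write $h'=h+d+e$, where
$$d=X_{k,z}(a)-r(z,a)+\big(\phi_k(z')-p\phi_k(z,a)\big)\lambda_h .$$
There is a constant $c_0$, independent of $R,\gamma,\eta$, that bounds $|d|$, $|X_{k,z}(a)|$, $|X_{k,z}(a)-r(z,a)|$ and $\big|f(z,h)-|h|\big|$. If $f(z,h)\le R$, then
$$|e|\le(\gamma^{-1}-1)(R+2c_0)+\eta .$$
For any fixed $R$, this is at most $g/2$ once $\gamma$ is close enough to $1$.

If $|h|\le R/2$, then $f(z',h')\le R/2+2c_0+1$, which is at most $R$ for large $R$.

If $|h|>R/2$, then $h'-h$ is bounded independently of $R$, and so
$$|h'|\le|h|+\lambda_h\cdot d+g/2+O(1/R),\qquad \chi_k(\lambda_{h'})\ge\chi_k(\lambda_h)-O(1/R).$$
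The implied constants do not depend on $R,\gamma,\eta$. Using the index $k$ to bound $f(z',h')$, and then applying (9), we get
$$\begin{aligned}f(z',h')&\le|h'|-\phi_k(z')-\chi_k(\lambda_{h'})\\&\le f(z,h)+\lambda_h\cdot d+\phi_k(z)-\phi_k(z')+g/2+O(1/R)\\&\le f(z,h)-g/2+O(1/R).\end{aligned}$$
Choosing first $R$ large and then $\gamma$ near $1$ proves the claim. The pairs $(z,h)$ with $h$ in the lattice and $f(z,h)\le R$ thus form a finite nonempty closed set. Define the automaton arbitrarily off this set, and let $S$ be an extension inside it.

*The stable table.* For $s=(z,h)\in S$ put
$$\bar Q(s,a)=h+X_{k(z,h),z}(a).$$
Then $b(\bar Q(s))=h$, so (10) gives $\|T\bar Q-\bar Q\|\le\eta$.

Choose $\kappa\in(1,1/\gamma)$. There are only finitely many arrays $X_{k,z}$, so one radius $\rho\le1$ serves for all of them in Definition 5. This radius does not depend on the lattice. Hence $T$ is $\gamma\kappa$-Lipschitz on the ball of radius $\rho$ around $\bar Q$.

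Now fix $\eta\le\min\{g/4,(1-\gamma\kappa)\rho/2\}$. Then $T$ maps the closed ball of radius $\rho/2$ around $\bar Q$ into itself, and has a fixed point $Q^\circ$ there. This table satisfies Definition 4 with radius $\rho/2$. Finally, $\|Q^\circ\|\le R+2c_0+1$, and this bound is independent of $\gamma$. [Q.E.D.]

### 6.3 Proof of Theorem 2

(a) The set $F^*$ is compact and convex, so its interior is dense in it. Choose finitely many interior points forming a $\delta/2$-net of $F^*$. For $\gamma$ near $1$, Lemma 6 gives for each of them an extension and a stable table whose normalized entries are within $\delta/2$ of that point.

Run all these memories in parallel. The tuples $(z,h^1,h^2,\dots)$ for which each $(z,h^l)$ lies in the $l$th extension form a nonempty closed set. Choose an extension $S$ inside it. Each of the stable tables defines a table on $S$ by ignoring the other memories, and this table still satisfies (5) and Definition 4. Lemma 3, including (6), gives both assertions.

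(b) Let $Q$ be a limit satisfying (4), with $\|(1-\gamma)Q-v\|\le\delta$. We do not assume that it is regular.

Every $u\in\mathrm{conv}\,B(M)$ has $u_i\ge\mathrm{val}_i(M)$. So by (4), $Q_i$ is at least its image under the operator in (1). Iterating this monotone contraction gives $Q_i\ge Q_i^*$. Every $z$ occurs in $S$, and therefore
$$v_i+\delta\ge\max_z\,(1-\gamma)\,\mathrm{val}_i(Q^*(z)). \tag{11}$$
The right side does not depend on the extension, and it tends to $m_i$ as $\gamma\to1$.

Every point of $\mathrm{conv}\,B(M)$ is also an average of the entries of $M$. So (4) can be written as $Q=r+\gamma\Pi Q$, where $\Pi$ is a stochastic matrix on $S\times A$ that draws the next state according to $p$. For a stationary distribution $\mu$ of $\Pi$,
$$\sum_{s,a}\mu(s,a)\,r(s,a)=(1-\gamma)\sum_{s,a}\mu(s,a)\,Q(s,a).$$
The marginal of $\mu$ on $Z\times A$ satisfies the balance equations defining $F$. Thus the left side lies in $F$, and $v$ is within $\delta$ of $F$.

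If $v\notin F^*$, then either this conclusion or (11) fails for some small $\delta$ and all $\gamma$ near $1$. [Q.E.D.]

### 6.4 Payoffs below every Nash equilibrium

Consider the repeated game with three agents, actions $0$ and $1$, and rewards
$$r_1(a)=-\mathbf 1\{a_1=a_2=a_3\},\qquad r_2(a)=a_1,\qquad r_3(a)=a_2 .$$
The security levels are $m=(-\tfrac12,0,0)$. The set $F$ is the convex hull of the square $\{0\}\times[0,1]^2$ and the points $(-1,0,0)$ and $(-1,1,1)$. Hence $v=(-\tfrac25,\tfrac12,\tfrac12)$ is interior to $F^*$. By Theorem 2, patient learners with a suitable memory settle near $v$ with positive probability.

If agents 2 and 3 independently play action $1$ with probabilities $x$ and $y$, agent 1 can obtain
$$-\min\{xy,(1-x)(1-y)\}\ge-\tfrac14 .$$
It can do so after every history, so its normalized payoff is at least $-\tfrac14$ in every Nash equilibrium of the repeated game. The learners also randomize independently. Agent 1 nevertheless accepts about $-\tfrac25$, because its maximin rule guards against correlation that the others never use.

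## 7 Conclusion and future work

Making the minimax backup on-policy changes the role of the state representation. Sliding windows have no effect on regular limits, and every other strongly connected finite memory has an effect in some game. With a suitable memory, the learners can settle near any point of $F^*$, a set that can be strictly larger than the set of equilibrium payoffs.

We have not shown that minimax-SARSA converges with probability 1 in general-sum games. In particular, Theorem 1(a) does not exclude cycles or non-regular limits under a window memory. It also remains to estimate the probabilities in Theorem 2(a), and to decide whether its interior condition, which rules out identical rewards, can be dropped.
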